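\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bits}{\{0,1\}}
\newcommand{\res}{\upharpoonright}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Ex}{\mathbb{E}}

\title{A Coding Theorem for Constant-Depth Tests\\ of Bounded Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an AND/OR circuit of size $S$ and depth $d\ge2$ accepts at most a
fraction $2^{-k}$ of its inputs. We show that every accepted string can be
shortened by $k/O(\log S)^{d-1}-O(\log S)$ bits. The encoder and decoder are
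circuits of polynomial size and unrestricted depth, and they can be constructed
in randomized polynomial time. For a CNF of width $w$ on $n$ variables the saving
is $k/w-O(\log n)$. It follows, with no hardness assumption, that a real which is
incompressible in the sense of polynomial-time bounded randomness passes every
uniform constant-depth test. Under a cryptographic assumption, the corresponding
statement for martingales is false. The codes also give algorithms for almost
uniform sampling and approximate counting whose dependence on the density of
solutions is better than that of random guessing.
\end{abstract}

\section{Introduction}

There are three classical ways to show that a real $X\in\bits^\omega$ is not
random. One can put it in a set of small measure, give short descriptions of its
initial segments, or win money by betting on its bits. Buss, Cenzer and
Remmel~\cite{BCR} adapted all three to classes of functions without a universal
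machine. In their \emph{bounded randomness}, a function from the class must say
how many bits of $X$ are needed to reach each level of success. They proved that
the three definitions agree for the primitive recursive functions and for
polynomial space.

The passage from a test to a compression rests on a simple principle: a member of
a small set is described by its rank in the set. In polynomial time the rank is
not available, and this step becomes the \emph{language compression problem} of
Goldberg and Sipser~\cite{GS}. Suppose that we can recognize a set
$A\subseteq\bits^n$ of density at most $2^{-k}$. Counting says that $k$ bits can be
saved on each member of $A$. How many can be saved efficiently?

Goldberg and Sipser showed how to save a logarithmic number of bits in
probabilistic polynomial time. No more can be expected when the test is used as a
black box~\cite{GS,Wee,BLM}. The general methods that save almost $k$ bits use a
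nondeterministic decoder, as in Buhrman, Lee and van Melkebeek~\cite{BLM}, or take
time exponential in $k$, as in Trevisan, Vadhan and Zuckerman~\cite{TVZ} and
Vinodchandran and Zimand~\cite{VZ}. Bounded randomness at polynomial time needs a
saving of $n^{\Omega(1)}$ bits. It needs this saving on \emph{every} member of $A$,
since the real under consideration may be an untypical member.

This paper solves the problem, up to a polylogarithmic factor in the saving, for
tests computed by constant-depth circuits. Our main result is
Theorem~\ref{thm:main}. If $A$ is accepted by a circuit of size $S$ and depth
$d\ge2$, then all members of $A$ have codewords of length
\[
 n-\frac{k}{(c_0\log S)^{d-1}}+O(\log S),
\]
where $c_0$ is an absolute constant. The encoder and decoder are deterministic
circuits of unrestricted depth. A randomized algorithm constructs them from the
test and $k$, with exponentially small probability of error, in time bounded by a
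polynomial in $S$ that does not depend on $d$. For circuits of polynomial size and
$k\ge n^{\Omega(1)}$, the saving is $k^{1-o(1)}$ up to depth
$o(\log n/\log\log n)$. We know of no earlier result that saves more than a
logarithmic number of bits on every member of an arbitrary sparse constant-depth
set.

The closest earlier result is the Satisfiability Coding Lemma of Paturi, Pudl\'ak
and Zane~\cite{PPZ}. It saves $s/w$ bits on a solution of a width-$w$ CNF,
provided that $s$ of its neighbors are not solutions. Calabro, Impagliazzo,
Kabanets and Paturi~\cite{CIKP} combined this with the edge-isoperimetric
inequality, by which the average solution has at least $k$ such neighbors. These
arguments give nothing for a solution in the interior of $A$, and they are
confined to depth two.

We remove the two restrictions separately. First, a reversible random walk inside
$A$ carries any given member, with noticeable probability, to a member with at
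least $k$ neighbors outside $A$. This works for every set. For CNFs it already
gives a saving of $k/w-O(\log n)$ on every solution. Second, we prove a coding
lemma for all depths. It uses the multi-switching argument of Impagliazzo,
Matthews and Paturi~\cite{IMP} and H\aa stad~\cite{Has}, together with Razborov's
method of encoding restrictions~\cite{Raz}. That method compresses the choice of a
restriction, whereas we have to compress the input. We therefore let some bits of
the input choose the restriction, and delete those bits from the codeword.

For bounded randomness the random choices can be eliminated, because later bits of
the real can take their place. We obtain the unconditional theorem that a real
which cannot be compressed at a polynomial rate by a deterministic polynomial-time
decoder passes every uniform constant-depth test. The converse fails. Assuming a
suitable constant-depth generator, there is also a real which fails such a test
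although no polynomial-time martingale succeeds on it at a polynomial rate.

The codes have an algorithmic use as well. If a fraction $\mu>0$ of the inputs is
accepted, then random guessing takes about $1/\mu$ trials to sample a solution or
to estimate $\mu$. Guessing codewords takes $\mu^{-(1-\gamma)}$ trials, up to
polynomial factors. Here $\gamma=(c_0\log S)^{1-d}$ for circuits and $\gamma=1/w$
for CNFs of width $w$. For $w=2$, Cardinal, Nummenpalo and Welzl~\cite{CNW} gave an
exactly uniform sampler with exponent $0.617$. Ours has exponent $1/2$ and an
exponentially small statistical error.

The paper is organized as follows. Section~\ref{sec:codes} constructs the codes.
Section~\ref{sec:bounded} applies them to bounded randomness, and
Section~\ref{sec:sampling} to sampling and counting. Section~\ref{sec:conclusions}
lists some questions that remain open.

\section{Compression of sparse sets}\label{sec:codes}

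This section proves the coding theorem, first for formulas of bounded width and
then for circuits of bounded depth.

\subsection{Codes and schemes}

Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. The circuits that serve as
tests have AND and OR gates of unbounded fan-in, whose inputs are literals or other
gates. The \emph{depth} is the largest number of gates on a path. The \emph{size}
$S$ is the maximum of $2$, the number $n$ of variables, and the number of wires. We
write $x^{\oplus i}$ for $x$ with its $i$-th bit flipped. The coordinate $i$ is
\emph{sensitive} at $x$, for a set $A$ or for a circuit accepting $A$, if exactly
one of $x$ and $x^{\oplus i}$ belongs to $A$. Let $s(x)$ be the number of sensitive
coordinates.

\begin{definition}
A \emph{code of length $m$} for $A\subseteq\bits^n$ is a pair of Boolean circuits
$\Enc:\bits^n\to\bits^m$ and $\Dec:\bits^m\to\bits^n$, of any depth, such that
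$\Dec(\Enc(x))=x$ for all $x\in A$.

A \emph{scheme of length $m$} is a pair of deterministic polynomial-time algorithms
$\Enc_\omega:\bits^n\to\bits^m$ and $\Dec_\omega:\bits^m\to\bits^n$ which share a
random string $\omega$, sampled in polynomial time independently of the input. The
scheme \emph{succeeds} on $x$ if $\Dec_\omega(\Enc_\omega(x))=x$.
\end{definition}

Both algorithms of a scheme are also given the circuit or formulas in question and
the numerical parameters. When our instructions cannot be carried out, the output
is a string of zeros.

\begin{lemma}\label{lem:amplify}
Suppose that a scheme of length $m$ succeeds on each $x\in A$ with probability at
least $\delta$. Then a code for $A$ of length $m+O(\log(2n/\delta))$ can be
constructed, with probability at least $1-2^{-n}$, in time polynomial in $1/\delta$
and the running time of the scheme.
\end{lemma}

\begin{proof}
Choose $\lceil3n/\delta\rceil$ independent values of $\omega$ and build them into
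the two circuits. The encoder finds the first value that succeeds on $x$, and
outputs its index and the resulting codeword. The probability that some $x\in A$
has no such value is at most $2^ne^{-3n}\le2^{-3n}$.
\end{proof}

Our schemes make uniform choices from finite sets, such as the set of orderings of
$[n]$. All the choices in Lemma~\ref{lem:amplify} can be simulated with
polynomially many fair coins and total error $2^{-3n}$, which its statement leaves
room for.

\subsection{Moving to a sensitive string}

Let $A\subseteq\bits^n$. Define $\varphi_i(y)=y^{\oplus i}$ if both $y$ and
$y^{\oplus i}$ belong to $A$, and $\varphi_i(y)=y$ otherwise. Each $\varphi_i$ is
its own inverse and maps $A$ onto $A$. A \emph{step} chooses $i\in[n]$ uniformly and
applies $\varphi_i$ with probability $1/2$. Let $\Phi$ be the composition of $r$
independent steps, where $r$ is uniform in $\{0,\dots,2n^2-1\}$. Given the random
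choices and a membership test for $A$, both $\Phi$ and $\Phi^{-1}$ can be computed
in polynomial time.

The walk need not mix, and $A$ need not be connected. Nevertheless its entropy
must grow as long as it meets few sensitive coordinates.

\begin{lemma}\label{lem:walk}
Let $k\ge1$ be an integer and let $|A|\le2^{n-k}$. For every $x\in A$,
\[
 \Pr[\,s(\Phi(x))\ge k\,]\ \ge\ \frac1{2n}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be any random variable with values in $A$, and let $Y_{-i}$ be $Y$ with its
$i$-th bit deleted. Write $H$ for Shannon entropy. Han's inequality~\cite{Han}
states that $\sum_iH(Y_{-i})\ge(n-1)H(Y)$.

Consider a step with a fixed index $i$. It leaves $Y_{-i}$ unchanged. Given
$Y_{-i}$, the new $i$-th bit is uniform if both completions belong to $A$, and is
determined otherwise. The result therefore has entropy
$H(Y_{-i})+\Pr[Y^{\oplus i}\in A]$. Let $Y'$ be the result of a step with a random
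index. By the concavity of entropy and Han's inequality,
\[
 H(Y')\ \ge\ \Bigl(1-\frac1n\Bigr)H(Y)+1-\frac{\Ex\,s(Y)}n.
\]
Since $H(Y)\le n-k$, this gives
\[
 H(Y')-H(Y)\ \ge\ \frac{k-\Ex\,s(Y)}{n}.
\]
Sum this inequality over the first $2n^2$ steps of the walk started at $x$. The
left sides add up to at most $n$, so $\Ex\,s(\Phi(x))\ge k-1/2$. As $s$ is an
integer between $0$ and $n$, the same expectation is at most
$k-1+n\Pr[s(\Phi(x))\ge k]$. The lemma follows.
\end{proof}

\subsection{Formulas of bounded width}

A CNF has \emph{width $w$} if each of its clauses has at most $w$ literals.

\begin{theorem}\label{thm:cnf}
There is a randomized polynomial-time algorithm with the following property. Its
input is an integer $0\le k\le n$ and a CNF of width $w$ on $n$ variables with at
most $2^{n-k}$ solutions. With probability at least $1-2^{-n}$, it outputs a code
for the set of solutions of length at most $n-k/w+O(\log 2n)$.
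\end{theorem}

\begin{proof}
We may assume $k\ge w$, since otherwise the identity is a suitable code. Given a
solution $x$, let $y=\Phi(x)$ and apply the encoding of~\cite{PPZ} to $y$. That is,
go through the variables in a shared random order. Call a variable \emph{forced} if
it is the last variable of a clause whose other literals are false under $y$. Write
down the values of the variables that are not forced. The decoder recovers $y$ in
the same order and then applies $\Phi^{-1}$.

If $i$ is sensitive at $y$, then some clause has its only true literal on the
variable $i$. This variable comes last in the clause with probability at least
$1/w$. So if $s(y)\ge k$, the expected number of forced variables is at least
$k/w$. This number is an integer at most $n$, and hence it is at least
$\lfloor k/w\rfloor$ with probability at least $1/n$. In that case we pad the
codeword to length $n-\lfloor k/w\rfloor$. By Lemma~\ref{lem:walk}, the scheme
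succeeds on $x$ with probability at least $1/(2n^2)$. Now apply
Lemma~\ref{lem:amplify}.
\end{proof}

\subsection{Switching or compressing}\label{sec:switch}

For deeper circuits we need a replacement for forced variables. We show that if a
random restriction taken from $x$ often fails to simplify a list of formulas, then
$x$ itself can be compressed.

Fix integers $1\le w\le\ell$, a set $U$ of $N$ variables, and a list of at most
$2^\ell$ DNFs over $U$. Each DNF is an ordered list of terms, and each term has at
most $w$ literals, on distinct variables. In this subsection, polynomial time means
polynomial in $N$, $2^\ell$ and the length of the formulas. A \emph{restriction} is
a partial assignment to $U$.

The \emph{canonical tree} of a DNF under a restriction $\rho$ is the following
decision tree. If $\rho$ falsifies every term, answer $0$. Otherwise let $T$ be the
first term that $\rho$ does not falsify. If $T$ has no unset variable, answer $1$.
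If it has, query the \emph{block} $B$ of all its unset variables, extend $\rho$ by
the answers $a\in\bits^B$, and continue. A \emph{long path} is an initial part
$(T_1,B_1,a_1),\dots,(T_h,B_h,a_h)$ of a branch such that
\[
 |B_1|+\dots+|B_{h-1}|\ <\ \ell\ \le\ |B_1|+\dots+|B_h|.
\]
It contains fewer than $2\ell$ variables. If there is no long path, then the tree
has depth less than $\ell$. In polynomial time we can either find the
lexicographically first long path or construct the whole tree.

For $x\in\bits^U$ and $V\subseteq U$, the \emph{query procedure} starts with the
restriction $\rho$ that agrees with $x$ outside $V$ and leaves $V$ unset. While some
formula has a long path under $\rho$, it performs a \emph{stage}. It takes the first
such formula and its first long path, and extends $\rho$ by giving the variables of
this path their values in $x$. These values need not agree with the answers $a_i$.
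Let $Q(x,V)\subseteq V$ be the set of variables set during the stages. The procedure
reads $x$ only outside $V$ and on $Q(x,V)$. When it stops, each restricted formula
has a decision tree of depth less than $\ell$ over $V\setminus Q(x,V)$.

Put $K=2^{64}$. We make no attempt to optimize the constants.

\begin{lemma}\label{lem:switch}
Let $t$ and $\nu$ be integers with $t\ge2\ell$ and $464t\le\nu\le N/(Kw)$. There is
a scheme of length $N-t$ which succeeds on each $x\in\bits^U$ with probability at
least
\[
 \tfrac12\Pr_V[\,|Q(x,V)|\ge t\,],
\]
where $V$ is a uniformly random subset of $U$ of size $\nu$.
\end{lemma}

\begin{proof}
\emph{The shared choices.} Choose a random ordering $\pi$ of $U$. Let $J$ consist of
the first $29t$ variables. Divide the next $K(\nu-29t)$ variables into consecutive
\emph{groups} of size $K$, and index the members of each group by
$\mathbb F_2^{64}$. Let $V^+$ be the union of $J$ and the groups. For each group $g$,
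choose a uniformly random $64\times29t$ matrix $P_g$ and a uniformly random vector
$u_g$ of length $64$, both over $\mathbb F_2$.

Write $x_J$ for the vector of values of $x$ on $J$. The encoder selects from each
group $g$ the member with index
\begin{equation}\label{eq:index}
 \iota_g=P_gx_J+u_g.
\end{equation}
Let $V$ consist of $J$ and the selected members, so that $|V|=\nu$. The decoder
knows $J$ and the groups, but does not know $V$.

Fix $x$. Because of the vectors $u_g$, the ordering $\pi$, the indices $\iota_g$ and
the matrices $P_g$ are independent and uniform. For fixed indices, $V$ is the set of
variables that $\pi$ puts in a fixed set of positions. Hence $V$ is a uniform subset
of size $\nu$. Moreover, given $V$, the set $J$ is a uniform subset of $V$ of size
$29t$, and $V^+\setminus V$ is a uniform subset of $U\setminus V$ of size
$(K-1)(\nu-29t)$. Thus, given $V$,
\begin{equation}\label{eq:symmetry}
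 \Pr[v\in J]\le\frac1{16}\quad(v\in V),\qquad
 \Pr[v\in V^+]\le\frac{(K-1)\nu}{N-\nu}\le\frac{K\nu}N\le\frac1w\quad(v\notin V).
\end{equation}

\emph{The encoder.} Suppose that $|Q(x,V)|\ge t$. Run the query procedure to the end
of the first stage after which at least $t$ variables have been set. From now on,
stages, terms and blocks refer to the long paths of this run. Let $Q$ be the union of
the blocks and let $q=|Q|$. Then $t\le q<t+2\ell\le2t$. The blocks are nonempty and
pairwise disjoint.

Define $y\in\bits^{U\setminus J}$ as follows. A variable of $Q\setminus J$ receives
the value that satisfies its literal in the term of its block. Every other variable
of $U\setminus J$ receives its value in $x$. The codeword consists of $y$ and a
\emph{record}. For each stage, the record gives the index of the formula in $\ell$
bits, and one bit saying whether this is the last stage. Then, for each term $T_i$ of
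the stage in order, it gives:
\begin{enumerate}
\item one bit for each variable of $T_i$ that lies in $V^+$ and in no earlier block
of the run, saying whether that variable belongs to $B_i$;
\item the answers $a_i$, and the values of $x$ on $B_i$;
\item one bit saying whether $T_i$ is the last term of the stage.
\end{enumerate}
A variable in item 1 lies either in $B_i$ or in $V^+\setminus V$. Let $Z$ be the total
number of occurrences of variables of $V^+\setminus V$ in the terms of the run. Then
item 1 takes $q+Z$ bits in all, and item 2 takes $2q$ bits. Each stage sets at least
$\ell$ variables, so the indices of formulas take at most $q$ bits. The two kinds of
end marker take at most $2q$ bits. The record therefore has at most $6q+Z$ bits.

If $Z\le8q$, we pad the record to $28t$ bits. The codeword then has length
$(N-29t)+28t=N-t$.

\emph{The decoder.} The decoder keeps a partial assignment $z$, which initially equals
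$y$ and leaves $J$ unset. It follows the run term by term. Let $\rho$ be the
restriction at the start of the current stage. We maintain the following invariant
just before $T_i$ is found: $z$ extends $\rho a_1\cdots a_{i-1}$, and $z$ has been
changed only on earlier blocks of the run.

Under this invariant, $T_i$ is the first term of the current formula that $z$ does not
falsify. Indeed, every earlier term of the formula is falsified by
$\rho a_1\cdots a_{i-1}$. A literal of $T_i$ outside $B_i$ is satisfied by
$\rho a_1\cdots a_{i-1}$. A literal of $T_i$ on a variable of $B_i$ is either unset in
$z$, if the variable is in $J$, or satisfied by the definition of $y$.

So the decoder finds $T_i$, reads $B_i$ from the record, and sets $z$ to $a_i$ on
$B_i$. At the end of a stage it sets $z$ to the recorded values of $x$ on all blocks of
that stage. Both operations preserve the invariant. After the last stage, the decoder
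knows $Q$ and the values of $x$ outside $J$.

Every variable of $Q\setminus J$ is the selected member of its group $g$, and distinct
variables of $Q\setminus J$ lie in distinct groups. Each of them therefore reveals one
index $\iota_g$, and by \eqref{eq:index} gives $64$ linear equations for $x_J$. If the
resulting system has a unique solution, the decoder has recovered $x$.

\emph{The probability of success.} Condition on a set $V$ with $|Q(x,V)|\ge t$. This
fixes the run. It has at most $q$ terms, each with at most $w$ variables, so
\eqref{eq:symmetry} gives $\Ex Z\le q$ and $\Ex|Q\cap J|\le q/16$. By Markov's
inequality, each of the events $Z>8q$ and $|Q\cap J|>q/2$ has probability at most
$1/8$.

Now fix $\pi$ and all the indices so that $|Q\cap J|\le q/2$. The decoder has at least
$32t$ equations in $29t$ unknowns, and their coefficients are still independent and
uniform. The probability that the homogeneous system has a nonzero solution is at most
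$2^{29t-32t}\le1/8$. Thus, given $V$, the scheme succeeds with probability at least
$5/8$.
\end{proof}

The query procedure is the one underlying the multi-switching lemmas
of~\cite{IMP,Has}. Changing an assignment so that it points to successive terms is
Razborov's idea~\cite{Raz}, and Kelley~\cite{Kel} made use of the fact that the terms
can be found without knowing which variables were left unset. Carrying information in
a random choice is familiar from bits-back coding~\cite{HvC}. The additional point
here is that the information comes from $x$ itself. This is possible because $J$ is
hidden among the unset variables, so the decoder can follow the run before it knows
$x_J$.

\subsection{Circuits of bounded depth}

We can now extend the Satisfiability Coding Lemma to all depths.

\begin{theorem}\label{thm:sensitive}
There are an absolute constant $c_0$ and a scheme with the following property. Given a
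circuit $C$ of size $S$ and depth $d\ge2$ on $n$ variables, and an integer
$1\le k\le n$, the scheme has length at most
\[
 n-\frac{k}{(c_0\log S)^{d-1}}+O(\log S),
\]
and it succeeds with probability at least $1/(2dn)$ on every $x$ with $s(x)\ge k$.
\end{theorem}

\begin{proof}
Let $\ell=\lceil\log S\rceil$. Put $w_1=1$, and $w_j=\ell$ for $2\le j\le d$. Define
\[
 n_0=n,\qquad n_j=\Bigl\lfloor\frac{n_{j-1}}{2Kw_j}\Bigr\rfloor,\qquad
 t=\Bigl\lfloor\frac{k\,n_d}{500\,d\,n}\Bigr\rfloor .
\]
Then $n_d=\lfloor n/\Lambda\rfloor$, where $\Lambda=(2K)^d\ell^{d-1}$, and so
$t\ge k/(500d\Lambda)-2$. Since $d\ge2$, there is an absolute constant $c_0$ with
$500d\Lambda\le(c_0\log S)^{d-1}$. If $t<2\ell$, the identity is a scheme of the
required length. We assume $t\ge2\ell$ and construct a scheme of length $n-t$. Note
that $n_d\ge500dt$.

\emph{Simplifying the circuit.} Let $W_0=[n]$, and let $W_j$ be a uniformly random
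subset of $W_{j-1}$ of size $n_j$. We process the input $x$ in \emph{levels}
$j=1,\dots,d$. At the start of level $j$, the variables outside a set
$U_j\subseteq W_{j-1}$ have been read and fixed to their values in $x$. For every gate
of depth less than $j$, we have a decision tree over $U_j$ of depth less than $\ell$.
Initially $U_1=[n]$.

For an OR gate of depth $j$, collect the accepting paths of the trees of its inputs,
regarding a literal as a tree of depth at most one. They form a DNF for the gate. For an
AND gate, the rejecting paths form a DNF for its negation. In this way we obtain at most
$S\le2^\ell$ DNFs over $U_j$, each of width at most $w_j$ and with at most $S2^\ell$
terms. Run the query procedure on this list with $V_j=W_j\cap U_j$. Let $Q_j$ be the set
of variables set during its stages, and put $U_{j+1}=V_j\setminus Q_j$. The procedure
supplies trees over $U_{j+1}$ for the gates of depth $j$, and we restrict the older trees
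to $U_{j+1}$. All this takes time polynomial in $S$, and
\[
 U_{j+1}=W_j\setminus(Q_1\cup\dots\cup Q_j).
\]
Call level $j$ \emph{heavy} if $|Q_j|\ge t$.

Suppose that $s(x)\ge k$. We claim that some level is heavy with probability at least
$1/n$. Let $I$ be the number of coordinates in $W_d$ that are sensitive at $x$. After
level $d$, the restricted circuit has a tree of depth less than $\ell$, so fewer than
$\ell$ members of $U_{d+1}$ are sensitive at $x$. If no level is heavy, it follows that
$I<dt+\ell\le2dt$. On the other hand, $W_d$ is a uniform subset of $[n]$ of size $n_d$, so
$\Ex I\ge kn_d/n\ge500dt$. As $I\le n$, we have $I\ge2dt$ with probability at least
$498dt/n\ge1/n$. This proves the claim.

\emph{The scheme.} The shared choices are the sets $W_1,\dots,W_d$, a uniform
$j\in[d]$, and independent choices for Lemma~\ref{lem:switch}. For the last of these we
take an ordering of $[n]$, which induces a uniform ordering of any subset, and $n$ pairs
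$(P_g,u_g)$.

The encoder runs levels $1,\dots,j-1$, and writes down the bits of $x$ in the order in
which they are read. From these $n-|U_j|$ bits the decoder can repeat the computation. It
then knows $U_j$, the formulas for level $j$, and $\nu=|W_j\cap U_j|$. The encoder applies
Lemma~\ref{lem:switch} to the part of $x$ on $U_j$, with these formulas and with
parameters $w_j$, $t$ and $\nu$. The total length is $n-t$.

Suppose that no level before $j$ is heavy. Then $|U_j|\ge n_{j-1}-dt\ge n_{j-1}/2$, and
hence
\[
 464t\ \le\ n_j-dt\ \le\ \nu\ \le\ n_j\ \le\ \frac{|U_j|}{Kw_j}.
\]
So the lemma applies. Given $W_1,\dots,W_{j-1}$ and $\nu$, the set $V_j$ is a uniform
subset of $U_j$ of size $\nu$. The conditional probability of success is therefore at
least half the conditional probability that level $j$ is heavy. Averaging, the scheme
succeeds on $x$ with probability at least
\[
 \frac1{2d}\sum_{j=1}^d\Pr[\,j\text{ is the first heavy level}\,]\ \ge\ \frac1{2dn}.
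 \qedhere
\]
\end{proof}

For fixed $d$, the power of $\log S$ in Theorem~\ref{thm:sensitive} cannot be lowered. The
conjunction of $2^h$ parities, on disjoint sets of $h^{d-1}$ variables each, has a circuit
of depth $d$ and size $2^{O(h)}$. Each accepted string has $2^hh^{d-1}$ sensitive
coordinates, but by counting at most $2^h$ bits can be saved on all of them. The same power
occurs in Boppana's bound on average sensitivity~\cite{Bop} and in Tal's bounds on Fourier
tails~\cite{Tal}.

The main theorem follows by combining the two constructions.

\begin{theorem}\label{thm:main}
There is a randomized polynomial-time algorithm with the following property. Its input is
an integer $0\le k\le n$ and a circuit of size $S$ and depth $d\ge2$ which accepts a set
$A\subseteq\bits^n$ with $|A|\le2^{n-k}$. With probability at least $1-2^{-n}$, it outputs
a code for $A$ of length at most
\[
 n-\frac{k}{(c_0\log S)^{d-1}}+O(\log S).
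\]
The constants and the polynomial time bound do not depend on $d$.
\end{theorem}

\begin{proof}
The case $k=0$ is trivial. Otherwise, encode $x\in A$ by applying the scheme of
Theorem~\ref{thm:sensitive} to $\Phi(x)$, with independent random choices. The decoder
recovers $\Phi(x)$ and applies $\Phi^{-1}$. By Lemma~\ref{lem:walk}, this succeeds on each
$x\in A$ with probability at least $1/(4dn^2)$. Since $d,n\le S$, Lemma~\ref{lem:amplify}
gives the result.
\end{proof}

\section{Polynomial-time bounded randomness}\label{sec:bounded}

We now return to reals, where the decoder has to be a single deterministic algorithm.

\subsection{Three definitions}

The definitions below follow those given in~\cite{BCR} for polynomial space. A \emph{rate}
is a function $f:\mathbb N\to\mathbb N$ that is computable in polynomial time with input
and output in unary. In particular, a rate is polynomially bounded. For a function $M$ on
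strings, let $C_M(\tau)$ be the least length of a string $\sigma$ with $M(\sigma)=\tau$. A
\emph{martingale} is a function $b$ from strings to nonnegative rationals such that
$b(\emptyset)=1$ and $2b(\sigma)=b(\sigma0)+b(\sigma1)$.

\begin{definition}
Let $X\in\bits^\omega$.
\begin{enumerate}
\item A \emph{constant-depth test} is a sequence of circuits $(C_k)_{k\ge0}$ of bounded
depth, computable from $1^k$ in polynomial time, such that $C_k$ accepts at most a fraction
$2^{-k}$ of its inputs. Let $g(k)$ be the number of variables of $C_k$. The real $X$
\emph{passes} the test if some $C_k$ rejects $X\res g(k)$.
\item $X$ is \emph{Kolmogorov BPT random} if there are no polynomial-time function $M$ and
rate $f$ such that $C_M(X\res f(c))\le f(c)-c$ for all $c$.
\item $X$ is \emph{martingale BPT random} if there are no polynomial-time martingale $b$ and
rate $f$ such that $b(X\res f(c))\ge2^c$ for all $c$.
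\end{enumerate}
\end{definition}

\subsection{Tests and compressibility}

We use the theorem of Impagliazzo and Wigderson~\cite{IW} in the following form, where
circuits have fan-in two and any depth. There are a constant $\beta>0$ and a polynomial-time
algorithm that maps each string $r$, whose length $L$ is a sufficiently large power of two,
to a list of strings of length $\lfloor L^\beta\rfloor$. If the function with truth table $r$
has no circuit with at most $\sqrt L$ gates, then every circuit with at most $L^\beta$ gates
that accepts at least half of the strings of that length accepts a member of the list.

The next proposition removes the randomness from Theorem~\ref{thm:main} when the string is
followed by enough arbitrary data. Taking the randomness from the input is an idea we know
from Goldreich and Wigderson~\cite{GW}.

\begin{proposition}\label{prop:padded}
There are a deterministic polynomial-time algorithm $D$ and a rate $L$ with the following
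property. Let the circuit $C$ and the integer $k$ be as in Theorem~\ref{thm:main}. For every
$x$ accepted by $C$ and every $r\in\bits^{L(S)}$, there is a string $p$ such that
$D(C,k,p)=xr$ and
\[
 |p|\ \le\ |xr|-\frac{k}{(c_0\log S)^{d-1}}+O(\log S).
\]
\end{proposition}

\begin{proof}
Fix $C$, $k$ and $x$. Consider the coin sequences for which the algorithm of
Theorem~\ref{thm:main} outputs a pair with $\Dec(\Enc(x))=x$. They make up at least half of
all coin sequences, and they are recognized by a circuit with at most $S^a$ gates and inputs,
where $a$ is an absolute constant. Choose $L=L(S)$ to be a power of two, polynomial in $S$,
such that $L^\beta\ge S^a$. Make it large enough that any circuit with at most $\sqrt L$
gates and $\log L$ inputs can be written in $L-S$ bits.

If $r$ is the truth table of such a circuit, let $p$ consist of $x$ and the circuit. This
takes at most $L$ bits, and so saves at least $n$ bits. Otherwise, the list computed from $r$
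contains a coin sequence that works for $x$. Let $p$ consist of $r$, the position of this
sequence in the list, and $\Enc(x)$. The position takes $O(\log S)$ bits. In both cases one
further bit tells $D$ which description is being used.
\end{proof}

\begin{theorem}\label{thm:reals}
Every Kolmogorov BPT random real passes every constant-depth test.
\end{theorem}

\begin{proof}
Suppose that $X$ fails the test $(C_k)$. We may assume that all the circuits have the same
depth $d\ge2$. Let $S_k$ be the size of $C_k$, which is polynomial in $k$. Since $C_k$ accepts
some string, $k\le g(k)$.

Given $c$, put $k=(c+c_1)^2$ and $f(c)=g(k)+L(S_k)$, where $c_1$ is a constant. Then $f$ is a
rate. Apply Proposition~\ref{prop:padded} with $x=X\res g(k)$, and with $r$ the next $L(S_k)$
bits of $X$. The saving is $k/O(\log k)^{d-1}-O(\log k)$. If $c_1$ is large enough, this is at
least $2c+1$ for every $c$.

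Let $M(1^c0p)=D(C_k,k,p)$, and let $M$ output the empty string on other inputs. Then $M$ runs
in polynomial time, and $C_M(X\res f(c))\le f(c)-c$ for all $c$. So $X$ is not Kolmogorov BPT
random.
\end{proof}

The converse fails for a familiar reason. Braverman~\cite{Bra} proved that for each depth $d$
there is a constant $a$ with the following property. A sufficiently large circuit of depth $d$
and size $S$ cannot distinguish a $(\log S)^a$-wise independent distribution from the uniform
one with advantage $1/2$.

\begin{proposition}
There is a real which passes every constant-depth test but is not Kolmogorov BPT random.
\end{proposition}

\begin{proof}
Cut each real into consecutive segments of lengths $2,3,4,\dots$, and let $\mathcal P$ be the
set of reals all of whose segments have even parity. Deleting the last bit of each of the first
$c$ segments saves $c$ bits. So no member of $\mathcal P$ is Kolmogorov BPT random.

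There are countably many tests. By finite extensions, it is enough to show that for each test
$(C_k)$, each string $\sigma$ made of whole segments of even parity extends to a member of
$\mathcal P$ that passes the test. Suppose not, and let $k$ be large. Extend $\sigma$ by
segments of zeros to a string $\tau$, of length polylogarithmic in $k$, such that all later
segments are longer than $(\log S_k)^a$. In a random member of $\mathcal P$ extending $\tau$,
the bits after $\tau$ are $(\log S_k)^a$-wise independent. By Braverman's theorem, $C_k$ accepts
at least half of the extensions of $\tau$. It therefore accepts a fraction at least
$2^{-|\tau|-1}>2^{-k}$ of its inputs, a contradiction.
\end{proof}

\subsection{Martingales}

Theorem~\ref{thm:reals} is unlikely to have an analogue for betting. Call a sequence of maps
$G_m:\bits^{\kappa(m)}\to\bits^m$, with $\kappa(m)=m^{o(1)}$, a \emph{constant-depth generator}
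if it has two properties. First, $G_m$ has a circuit of bounded depth that is computable from
$1^m$ in polynomial time. Second, for every polynomial $p$ and all large $m$, each circuit of
size at most $p(m)$ and any depth that accepts at least half of $\bits^m$ accepts some value of
$G_m$.

Such a generator exists if there is a pseudorandom function in uniform $\mathrm{NC}^1$ that is
secure against circuits of size $2^{\lambda^\epsilon}$ for keys of length $\lambda$, for some
$\epsilon>0$. The functions of Naor and Reingold~\cite{NR} are standard candidates. One takes
$\lambda$ to be a large power of $\log m$ and lists $m$ values of the function. A formula of
size polylogarithmic in $m$ can be converted to a circuit of constant depth and size polynomial
in $m$.

\begin{proposition}
If there is a constant-depth generator, then some martingale BPT random real fails a
constant-depth test.
\end{proposition}

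\begin{proof}
Consider the reals whose $j$-th segment, for $j\ge0$, has the form $G_{2^j}(z_j)z_j$ for some
seed $z_j$. They all fail one test. Its $k$-th circuit checks the form of the $j$-th segment for
the least $j$ with $2^j\ge k$, and so accepts a fraction $2^{-2^j}\le2^{-k}$ of its inputs.

Let $b$ be a polynomial-time martingale and $f$ a rate, and suppose that finitely many segments
have been chosen. Let $\tau$ be any string consisting of segments $0,\dots,j-1$. By Ville's
inequality, at least half of the strings $u$ of length $2^j$ satisfy $b(\tau v)\le2b(\tau)$ for
all prefixes $v$ of $u$. This condition is recognized by a circuit of size polynomial in $2^j$.
So, for all large $j$, some value of $G_{2^j}$ satisfies it. Choose the further segments in this
way. Within the $j$-th segment, including its seed, the capital grows by a factor at most
$2^{1+\kappa(2^j)}$. The capital after $N$ bits is therefore at most $2^{N^{o(1)}}$.

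Since $f$ is polynomially bounded, there is a $c$ for which the capital after $f(c)$ bits is less
than $2^c$. Keep finitely many segments that cover these bits, and go on to the next pair $(b,f)$.
The resulting real is martingale BPT random.
\end{proof}

Nandakumar, Pulari, S and Sarma~\cite{NPSS} used similar sequences of pseudorandom segments to
separate polynomial-time dimension from the rate of polynomial-time Kolmogorov complexity,
assuming one-way functions. Here the seeds are appended so that a test can check the segments.

\section{Sampling and counting}\label{sec:sampling}

Because our codes cover every accepted string, they can be used for unbiased rejection sampling.
In this section, $\gamma=(c_0\log S)^{1-d}$ for a circuit of size $S$ and depth $d\ge2$, and
$\gamma=1/w$ for a CNF of size $S$ and width $w$.

\begin{corollary}\label{cor:sampling}
There is a randomized algorithm with the following property. Its input is $0<\epsilon<1$ and a
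circuit or CNF on $n$ variables that accepts an unknown fraction $\mu>0$ of its inputs. Except
with probability $O(n2^{-n})$, it halts in time
\[
 \mu^{-(1-\gamma)}\,(S/\epsilon)^{O(1)}
\]
and outputs an accepted string together with an estimate of $\mu$ with relative error at most
$\epsilon$. The distribution of the string is within statistical distance $O(n2^{-n})$ of the
uniform distribution on the accepted strings.
\end{corollary}

\begin{proof}
Let $A$ be the accepted set. Suppose we know that $\mu\le2^{-k}$, as we do for $k=0$. Construct a
code of length $m$ by Theorem~\ref{thm:cnf} or Theorem~\ref{thm:main}. Call $p\in\bits^m$
\emph{proper} if $\Dec(p)\in A$ and $\Enc(\Dec(p))=p$. This can be checked in polynomial time, and
$\Dec$ is a bijection from the proper words onto $A$. So a random word is proper with probability
$\mu2^{n-m}$, which is at most $\theta=2^{n-m-k}$. Our codes have $m\ge n-k$, and hence
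\[
 1\ \le\ 1/\theta\ \le\ 2^{(1-\gamma)k}S^{O(1)}\ \le\ \mu^{-(1-\gamma)}S^{O(1)}.
\]

By the Chernoff bound, $O(n/\theta)$ random words suffice to estimate $\mu$ with additive error
$2^{-k}/8$, except with probability $2^{-n}$. If the estimate is at most $\frac38 2^{-k}$, then
$\mu\le2^{-k-1}$, and we repeat with $k+1$ in place of $k$. Otherwise $\mu\ge2^{-k}/4$. In that
case a random word is proper with probability at least $\theta/4$, and $O(n/(\epsilon^2\theta))$
fresh words give an estimate with relative error $\epsilon$, except with probability $2^{-n}$. The
first proper word among them decodes to a uniform member of $A$.

Since $\mu\ge2^{-n}$, there are at most $n+1$ rounds. Each round goes wrong with probability
$O(2^{-n})$.
\end{proof}

For CNFs, the bound $\mu^{-(1-1/w)}$ was obtained in~\cite{CIKP} for finding some solution.
Corollary~\ref{cor:sampling} obtains it for almost uniform sampling and for approximate counting.

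The proof also shows what an improvement of our codes would involve. If the algorithm ever
concludes that $\mu\le2^{-n-1}$, then the circuit is unsatisfiable. So efficiently constructible
codes that save $\gamma k-O(\log S)$ bits give a randomized satisfiability algorithm with running
time $2^{(1-\gamma)n}S^{O(1)}$. Our values of $\gamma$ recover the saving of the algorithm
of~\cite{PPZ}. For fixed depth and size at least $n^2$, they also recover that of~\cite{IMP} up to a
constant factor. A value of $\gamma$ bounded away from zero for all widths would refute the
randomized Strong Exponential Time Hypothesis.

\section{Conclusions and future research}\label{sec:conclusions}

We have shown that the implication from small measure to short descriptions survives in polynomial
time for constant-depth tests. It holds for every accepted string, at the cost of a polylogarithmic
factor in the saving, and the polynomial rates of bounded randomness absorb this factor.

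Our codes are constructed with randomness. If some language in $\mathrm E$ requires circuits of size
$2^{\Omega(n)}$ at all large lengths, then the list of~\cite{IW} can be computed without the string
$r$, and both encoder and decoder become deterministic polynomial-time algorithms. Without an
assumption, we have a deterministic uniform decoder only for the padded strings of
Proposition~\ref{prop:padded}. It would be interesting to remove the padding. We also do not know
whether the encoder and decoder can themselves have constant depth while saving $k^{\Omega(1)}$ bits.

Finally, Lemma~\ref{lem:walk} holds for arbitrary sets. It reduces the problem of Goldberg and
Sipser, for any class of efficient tests, to that of compressing the accepted strings with many
sensitive coordinates. Natural next cases are constant-depth circuits with one majority gate at the
output, which express the usual frequency tests, and constant-depth circuits with parity gates.

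\end{document}
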